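\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,xspace}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\PL}{\ensuremath{\mathcal{PL}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\SRIQ}{\ensuremath{\mathcal{SRIQ}}\xspace}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\gen}{\mathit{gen}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}
\title{Compliance Checking with Several\\ Black-Box Vocabularies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Compliance Checking with Several Black-Box Vocabularies}
\institute{}
\maketitle

\begin{abstract}
A compliance checker for the policy logic \PL can leave an external vocabulary to an oracle, that is, a reasoner used as a black box. We ask whether several vocabularies that share only concept names can be imported at once, each through its own oracle. The oracles must then be told of each other's consequences, and over $n$ public names there may be exponentially many. We prove that \EL and DL-Lite terminologies can nevertheless be combined with polynomially many calls of polynomial size, provided that calls may carry propositional Horn axioms with fresh concept names. The combining algorithm itself works in polynomial space, or in randomized polynomial time with an NP oracle. Without fresh names, a deterministic algorithm must send $2^{n-o(n)}$ axioms, already for two \EL terminologies of polynomial size. For Horn-\SRIQ it needs exponentially many calls even with fresh names. Finally, when a Horn-\SRIQ terminology is combined with an unknown role-free one, access to the axioms of the former reduces the worst-case number of calls at most polynomially.
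\keywords{Policy language \and Import by query \and Query complexity.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Under the General Data Protection Regulation, a company that relies on consent has to keep its use of personal data within what each data subject has agreed to. The policy logic \PL turns this requirement into a subsumption test between two concepts, one describing the use and one describing the consent \cite{Bon18}. The terms that occur in these concepts, such as purposes, data categories and recipients, are defined in external vocabularies.

Bonatti, Ioffredo, Petrova and Sauro \cite{BIPS20} showed that a Horn-\SRIQ vocabulary can be left to a separate reasoner, which the \PL engine consults as an oracle. This is an instance of \emph{import by query} (IBQ) \cite{CMK09,CM12}. Their method has one distinctive step: some axioms about concept names are \emph{shifted} from the policy knowledge base into the oracle, which has to take them into account in its answers.

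That architecture has room for one oracle. Vocabularies, however, may be maintained by different bodies, written in different logics, and served by engines that do not disclose their axioms. This suggests the following question. \emph{Can several vocabularies be imported at once, each through its own oracle, and what has to be shifted between them?}

We assume that the vocabularies are terminologies and share only concept names, taken from a set of $n$ public names. Even then it is not enough to forward queries, because one vocabulary may constrain the anonymous individuals created by another. The oracles do not reveal which public names these individuals have, and there are $2^n$ possibilities. Our answer has three parts.
\begin{itemize}
\item If the shifted Horn axioms may contain fresh concept names, then any number of \EL and DL-Lite vocabularies can be combined with polynomially many calls of polynomial size. More generally, the cost is polynomial in $n$, the number of vocabularies, and a parameter that we call width (Theorem~\ref{thm:main}).
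\item For deterministic algorithms, neither condition can be dropped. With the shifts of \cite{BIPS20}, two \EL vocabularies cannot always be combined. With arbitrary Horn axioms but no fresh names, $2^{n-o(n)}$ axioms may have to be shifted (Theorem~\ref{thm:flat}). For general Horn-\SRIQ, exponentially many calls are needed even with fresh names (Theorem~\ref{thm:needle}).
\item Suppose that a Horn-\SRIQ vocabulary is combined with an unknown role-free one. Then a single black-box algorithm is, in the worst-case number of calls, within a polynomial of the best algorithm that can read the first vocabulary (Theorem~\ref{thm:opt}).
\end{itemize}
These results measure the work done by the oracles, whose calls are among the main costs reported in \cite{BIPS20}. The computation between the calls takes polynomial space, or randomized polynomial time with an NP oracle. We do not prove that it can be done in polynomial time.

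Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:setting} defines the problem and the width. The algorithm is developed in Section~\ref{sec:algo}. Section~\ref{sec:lower} contains the lower bounds and the optimality result. Earlier work is discussed in Section~\ref{sec:related}.

\section{Preliminaries}
\label{sec:prelim}

We use the standard syntax and semantics of description logics. A \emph{vocabulary} is a Horn-\SRIQ TBox \cite{ORS10}. After normalization with new concept names, it consists of role inclusions $R_1\circ\dots\circ R_r\sqsubseteq R$, role disjointness axioms, and inclusions
\begin{gather*}
C_1\sqcap C_2\sqsubseteq D \qquad \exists R.C\sqsubseteq D \qquad C\sqsubseteq\exists R.D\\
C\sqsubseteq\forall R.D \qquad C\sqsubseteq({\leq}1\,S.D) \qquad C\sqsubseteq({\geq}r\,S.D)\,,
\end{gather*}
where $C,C_1,C_2,D$ are concept names, $\top$, $\bot$, or concepts $\exists S.\mathsf{Self}$. The usual regularity and simplicity conditions apply to roles. The models of a vocabulary are closed under disjoint unions and, since the axioms are first-order Horn sentences, under direct products.

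An \emph{\EL vocabulary} uses only role inclusions and the first three forms above, without inverse roles or $\mathsf{Self}$ \cite{BBL05}. A \emph{DL-Lite vocabulary} consists of inclusions $R\sqsubseteq S$ and disjointness axioms between possibly inverse roles, and of inclusions $B_1\sqcap\dots\sqcap B_r\sqsubseteq B$ between concept names, $\bot$, and concepts $\exists R.\top$ \cite{ACKZ09}. Subsumption is tractable in both logics. A vocabulary is \emph{role-free} if no role occurs in it.

Throughout, $\Sigma$ is a set of $n\geq1$ \emph{public} concept names. A \emph{type} is a subset of $\Sigma$. The type of an element of an interpretation is the set of public names that it satisfies. A \emph{query} is an inclusion $\bigsqcap X\sqsubseteq\bigsqcup Y$ with $X,Y\subseteq\Sigma$, where $\bigsqcap\emptyset=\top$ and $\bigsqcup\emptyset=\bot$. A \emph{clause} $X\to B$ is the inclusion $\bigsqcap X\sqsubseteq B$, with \emph{body} $X\subseteq\Sigma$ and \emph{head} $B\in\Sigma\cup\{\bot\}$. A type $t$ \emph{violates} it if $X\subseteq t$ and $B\notin t$, and \emph{satisfies} it otherwise. The set of all $(n+1)2^n$ clauses is denoted by $\Omega$.

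We order clauses with the same head by inclusion of their bodies; clauses with different heads are incomparable. For $S\subseteq\Omega$, we write $\up S$ and $\dn S$ for its upward and downward closure. An \emph{up-set} is a set $\gamma\subseteq\Omega$ with $\gamma=\up\gamma$. A type that violates a clause violates all clauses below it, so $S$ and $\up S$ have the same models.

For a set $W$ of types, $\Th(W)$ is the up-set of the clauses satisfied by all members of $W$. For a vocabulary $\O$ and $H\subseteq\Omega$, we write $\tp_\O(H)$ for the set of types realized in models of $\O\cup H$. This set shrinks as $H$ grows.

\begin{lemma}
\label{lem:meet}
Every type that satisfies $\Th(W)$ is the intersection of a nonempty subset of $W$. The set $\tp_\O(H)$ is closed under such intersections.
\end{lemma}

\begin{proof}
Let $t$ satisfy $\Th(W)$. For each head $B\notin t$, including $\bot$, the clause $t\to B$ is not in $\Th(W)$. So some $w\in W$ contains $t$ and omits $B$, and the intersection of these types is $t$. For the second claim, the type of a pair in a direct product is the intersection of the types of its components. \qed
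\end{proof}

\section{Importing Several Vocabularies}
\label{sec:setting}

From now on, $\O_1,\dots,\O_k$ are vocabularies such that \emph{every symbol occurring in two of them belongs to $\Sigma$}. In particular, they share no roles. The basic task is to decide whether their union entails a given clause. Compliance checking is reduced to this task in Corollary~\ref{cor:pl}.

\begin{example}
Let $\O_1$, a vocabulary of processing operations, consist of
\[
\mathsf{Backup}\sqsubseteq\exists\mathsf{host}.(\mathsf{Cloud}\sqcap\mathsf{Overseas})\,,\qquad
\exists\mathsf{host}.\mathsf{Restricted}\sqsubseteq\mathsf{Transfer}\,,
\]
and let $\O_2$, a vocabulary of recipients, consist of $\mathsf{Cloud}\sqcap\mathsf{Overseas}\sqsubseteq\mathsf{Restricted}$. The union entails $\mathsf{Backup}\sqsubseteq\mathsf{Transfer}$. On its own, $\O_1$ answers every query as the empty vocabulary would. The entailment appears only when the axiom of $\O_2$ is shifted into $\O_1$, where it applies to the anonymous host.
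\end{example}

\begin{definition}[Shifts, calls, mediators]
A \emph{shift} $\Pi$ is a finite set of axioms $A_1\sqcap\dots\sqcap A_r\sqsubseteq B$ with $r\geq0$, where the $A_j$ are concept names and $B$ is a concept name or $\bot$. Each name in $\Pi$ is either public or \emph{fresh}, that is, outside $\Sigma$ and all vocabularies. The shift is \emph{flat} if it has no fresh names.

A \emph{call} consists of an index $i$, a shift $\Pi$ and a query $q$. Its answer tells whether $\O_i\cup\Pi\models q$. A \emph{mediator} is a deterministic algorithm that receives $\Sigma$, $k$ and a clause $c$, accesses the vocabularies only through calls, and has to decide whether $\O_1\cup\dots\cup\O_k\models c$.
\end{definition}

\noindent
A shift lasts for one call. It keeps an \EL or DL-Lite vocabulary within its logic, and by Lemma~\ref{lem:meet} a query amounts to at most $n$ clauses. So the engine for such a vocabulary can answer each call in polynomial time.

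Let $H_\Pi$ be the up-set of the clauses entailed by $\Pi$. A \emph{circuit} for an up-set $\gamma$ has inputs $\Sigma$, gates $\wedge$ and $\vee$, constants, and one output for each head. Output $B$ is true on input $X$ iff $(X\to B)\in\gamma$. Fresh names allow a mediator to shift circuits.

\begin{lemma}
\label{lem:shift}
The types realized in models of $\O\cup\Pi$ are exactly those in $\tp_\O(H_\Pi)$. If $\gamma$ has a circuit of size $L$, then $\O\cup\gamma\models q$ can be decided by one call, with a shift of size $O(L+n)$.
\end{lemma}

\begin{proof}
A model of $\Pi$ satisfies $H_\Pi$. Conversely, take a model of $\O\cup H_\Pi$, and interpret the fresh names at each element by forward chaining with $\Pi$ from its type. Since the type satisfies $H_\Pi$, this derives neither $\bot$ nor a new public name.

Given a circuit, take a fresh name for each gate. Use the axiom $G_1\sqcap G_2\sqsubseteq G$ for $G=G_1\wedge G_2$, the axioms $G_1\sqsubseteq G$ and $G_2\sqsubseteq G$ for $G=G_1\vee G_2$, and $\top\sqsubseteq G$ for the constant $1$. Add $G\sqsubseteq B$ if $G$ is the output for $B$. A type extends to a model of these axioms iff it satisfies $\gamma$. \qed
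\end{proof}

\noindent
For example, $\Th(W)$ has a circuit of size $O(n|W|+n)$. Indeed, it contains $X\to B$ iff, for every $w\in W$ with $B\notin w$, the body $X$ contains a name outside $w$. Moreover, whether $t\in\tp_\O(\gamma)$ is decided by the single query $\bigsqcap t\sqsubseteq\bigsqcup(\Sigma\setminus t)$. Thus the hypothesis of the next lemma can be checked with $k|W|$ calls. The lemma is a Horn version of the usual model construction for fusions \cite{KW91,BLSW02}.

\begin{lemma}
\label{lem:fusion}
If $W\subseteq\tp_{\O_i}(\Th(W))$ for all $i$, then every type in $W$ is realized in a model of $\O_1\cup\dots\cup\O_k$.
\end{lemma}

\begin{proof}
Assume $W\neq\emptyset$, and let $T$ be the set of types that satisfy $\Th(W)$. By Lemma~\ref{lem:meet}, $T=\tp_{\O_i}(\Th(W))$ for every $i$. For each $t\in T$, choose a countable model of $\O_i\cup\Th(W)$ that realizes $t$. Let $\I_i$ be the disjoint union of $\aleph_0$ copies of each of these models. In $\I_i$, every type in $T$ has exactly $\aleph_0$ elements, and no other type occurs. Hence the domains of $\I_1,\dots,\I_k$ can be identified through type-preserving bijections. The interpretations then agree on $\Sigma$, which contains all shared symbols, so they combine into one model. \qed
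\end{proof}

This yields a naive mediator. Start from $H=\emptyset$, and add to $H$ every clause entailed by some $\O_i\cup H$ until nothing changes. The union entails $H$ throughout. At the end, let $W$ consist of the types that satisfy $H$. By Lemma~\ref{lem:meet}, $W=\tp_{\O_i}(H)$ for all $i$, and so $H=\Th(W)$. By Lemma~\ref{lem:fusion}, the union entails no clause outside $H$. This mediator uses flat shifts, at most $(n+1)2^n$ distinct axioms, and $k\,2^{O(n)}$ calls.

To do better, we use the fact that models of lightweight vocabularies need only a few kinds of anonymous individuals. Add to the types a value $\infty$ that, by convention, contains every type and satisfies every clause.

\begin{definition}[Width]
A vocabulary $\O$ has \emph{width} at most $s$ if there are maps $\tau_1,\dots,\tau_s$ from sets of clauses to $2^\Sigma\cup\{\infty\}$ such that, for all $H,H'\subseteq\Omega$ and all $j$:
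\begin{description}
\item[(W1)] if $H\subseteq H'$, then $\tau_j(H)\subseteq\tau_j(H')$;
\item[(W2)] $\tau_j(H)$ satisfies $H$;
\item[(W3)] if $t\in\tp_\O(H)$ and $t,\tau_1(H),\dots,\tau_s(H)$ satisfy $H'$, then $t\in\tp_\O(H')$.
\end{description}
\end{definition}

\noindent
The maps $\tau_j$ will be used only in the analysis; a mediator has no access to them. The following bounds come from the familiar canonical models \cite{BBL05,ACKZ09}.

\begin{proposition}
\label{prop:width}
The width of a vocabulary $\O$ is at most:
\begin{enumerate}
\item the number of its normalized axioms $C\sqsubseteq\exists R.D$, if $\O$ is in \EL;
\item twice the number of its role names, if $\O$ is in DL-Lite;
\item zero, if its normal form has no axioms $C\sqsubseteq\exists R.D$ or $C\sqsubseteq({\geq}r\,S.D)$;
\item $2^n$, in all cases.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, entailment and satisfiability refer to $\O\cup H$. For a concept $E$, let $\tau_E(H)$ be the set of public names that subsume $E$, or $\infty$ if $E$ is unsatisfiable. These maps satisfy (W1) and (W2). Let $t\in\tp_\O(H)$ and $E_0=\bigsqcap t$, so that $\tau_{E_0}(H)=t$. For (W3), it suffices to give concepts $E_1,\dots,E_s$, independent of $H$ and $t$, and a model of $\O$ that realizes $t$ and has only the types $\tau_{E_j}(H)$ with $0\leq j\leq s$.

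\emph{Case 1.} Let $E_1,\dots,E_s$ be the fillers $D$ of the axioms $C\sqsubseteq\exists R.D$. The domain consists of the satisfiable $E_j$. Put $E_j$ in a concept name $A$ iff $E_j\sqsubseteq A$ is entailed, and put $(E_j,E_l)$ in $R$ iff $E_j\sqsubseteq\exists R.E_l$ is entailed. Consider an axiom $C\sqsubseteq\exists R.D$ and an element $E_j$ of $C$. Then $E_j\sqsubseteq\exists R.D$ is entailed, so $D$ is satisfiable and is the required successor. The other axioms hold because entailment is closed under them.

\emph{Case 2.} Let $E_1,\dots,E_s$ be the concepts $\exists R^-.\top$, where $R$ ranges over the role names of $\O$ and their inverses. Build a tree whose root is labelled $E_0$. A node labelled $E$ belongs to the concept names that subsume $E$. For each $R$ such that $E\sqsubseteq\exists R.\top$ is entailed, it has a child labelled $\exists R^-.\top$, linked to it by exactly the roles that subsume $R$. All labels are satisfiable, so the role axioms hold. A node labelled $E$ has an $S$-neighbour, be it a child or the parent, iff $E\sqsubseteq\exists S.\top$ is entailed. Hence the concept inclusions hold too.

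\emph{Case 3.} All axioms are universal sentences. Restrict a model that realizes $t$ to one element of type $t$.

\emph{Case 4.} Take the concepts $\bigsqcap X$ for all $X\subseteq\Sigma$, and any model of $\O\cup H$ that realizes $t$. \qed
\end{proof}

\section{Combining the Oracles with Few Calls}
\label{sec:algo}

The mediator has two layers. The inner layer finds a few clauses that explain how one oracle would react to an exponentially large set of clauses. The outer layer uses these explanations to build either a derivation or a countermodel. We begin with the inner layer.

\begin{definition}[Tests and certificates]
A \emph{test} is a map $F$ from up-sets to $\{0,1\}$ such that $\gamma\subseteq\gamma'$ implies $F(\gamma)\leq F(\gamma')$. A \emph{positive certificate} for $\gamma$ is a set $P\subseteq\gamma$ with $F(\up P)=1$. A \emph{negative certificate} for $\gamma$ is a set $N\subseteq\Omega\setminus\gamma$ with $F(\Omega\setminus\dn N)=0$. The test is \emph{$m$-certifiable} if every up-set has a certificate with at most $m$ clauses.
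\end{definition}

\noindent
Since $\up P\subseteq\gamma\subseteq\Omega\setminus\dn N$, a certificate determines $F(\gamma)$. We always assume $m\geq n+1$. For a vocabulary $\O$ and a type $t$, define the test $F_{\O,t}$ by
\[
F_{\O,t}(\gamma)=1 \mbox{\quad iff \quad} t\notin\tp_\O(\gamma)\,.
\]
Given a circuit for $\gamma$, it takes one call to evaluate this test.

Call a pair $H\subseteq H'$ a \emph{jump} for $\O$ if some type that satisfies $H'$ belongs to $\tp_\O(H)\setminus\tp_\O(H')$. Such a type is lost only because the new clauses affect other individuals. Small width has two consequences.

\begin{lemma}
\label{lem:width}
Let $\O$ have width at most $s$.
\begin{enumerate}
\item In any chain $H_0\subseteq H_1\subseteq\cdots$, at most $s(n+1)$ consecutive pairs are jumps for~$\O$.
\item Each test $F_{\O,t}$ is $(s+1)(n+1)$-certifiable.
\end{enumerate}
\end{lemma}

\begin{proof}
By (W1), each $\tau_j$ changes at most $n+1$ times along a chain. If $\tau_j(H)=\tau_j(H')$ for all $j$, then these values satisfy $H'$ by (W2), and the pair is not a jump by (W3). This proves the first claim.

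For the second, suppose first that $t\in\tp_\O(\gamma)$. Let $N$ consist of the clauses $u\to B$ such that $u\neq\infty$ is one of $t,\tau_1(\gamma),\dots,\tau_s(\gamma)$ and $B\notin u$. These types satisfy $\gamma$, so $N\cap\gamma=\emptyset$. Every clause that one of them violates lies in $\dn N$. By (W3), $t\in\tp_\O(\Omega\setminus\dn N)$. So $N$ is a negative certificate of the required size.

Suppose next that $t\notin\tp_\O(\gamma)$. If $t$ violates a clause of $\gamma$, that clause alone is a positive certificate. Otherwise, start from $P=\emptyset$. As long as $t\in\tp_\O(P)$, condition (W3) with $H=P$ and $H'=\gamma$ shows that some $\tau_j(P)$ violates a clause of $\gamma$. Add this clause to $P$; by (W2), $\tau_j(P)$ changes. After at most $s(n+1)$ steps, $P$ is a positive certificate. \qed
\end{proof}

This proof uses the hidden maps $\tau_j$. The next lemma finds certificates by evaluating the test only.

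\begin{lemma}
\label{lem:extract}
Let $F$ be $m$-certifiable, and let $\gamma$ be given by a circuit of size $L$. A certificate for $\gamma$ with at most $m$ clauses can be found, in polynomial time and without knowing $m$, by $O(mn)$ evaluations of $F$ on circuits of size $O(m(L+n))$.
\end{lemma}

\begin{proof}
Assume first that $F(\gamma)=1$. Let $\Sigma_j$ consist of the first $j$ public names. A \emph{cell} of level $j$ is given by a set $Y\subseteq\Sigma_j$ and a head $B$; it consists of the clauses $X\to B$ with $X\cap\Sigma_j=Y$. For a list $\L$ of such cells, let $\gamma_\L=\up(\gamma\cap\bigcup\L)$. A clause $X\to B$ is in $\gamma_\L$ iff, for some cell $(Y,B)$ in $\L$,
\[
Y\subseteq X \mbox{\quad and \quad} \big(Y\cup(X\setminus\Sigma_j)\to B\big)\in\gamma\,.
\]
So $\gamma_\L$ has a circuit with $O(L+n)$ gates per cell.

Start with the $n+1$ cells of level $0$, for which $\gamma_\L=\gamma$. At each level, scan the list once and delete every cell whose removal preserves $F(\gamma_\L)=1$. Then, if $j<n$, split each remaining cell into its two cells of level $j+1$. Splitting does not change $\gamma_\L$.

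After a scan, monotonicity gives $F(\gamma_{\L'})=0$ for every proper sublist $\L'$. Take a positive certificate $P$ for $\gamma_\L$ with $|P|\leq m$. Each clause of $P$ lies above a clause of $\gamma$ in some cell of $\L$. So there is a sublist $\L'$ of at most $m$ cells with $\up P\subseteq\gamma_{\L'}$. Then $F(\gamma_{\L'})=1$, whence $\L'=\L$ and $|\L|\leq m$. Thus no list has more than $2m$ cells. At level $n$ the cells are single clauses, and $\gamma\cap\bigcup\L$ is the certificate.

The case $F(\gamma)=0$ is dual. Let $\bar c$ be the clause $c$ with its body complemented, and define $\gamma^*=\{c\mid\bar c\notin\gamma\}$ and $F^*(\delta)=1-F(\delta^*)$. A circuit for $\gamma^*$ is obtained by exchanging $\wedge$ with $\vee$ and $0$ with $1$. Since $(\up P)^*=\Omega\setminus\dn\bar P$, a set $P$ is a positive certificate for $\delta^*$ under $F^*$ iff $\bar P$ is a negative certificate for $\delta$ under $F$. Apply the first case to $F^*$ and $\gamma^*$. \qed
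\end{proof}

Now let $\varphi$ be an up-set for which we have no circuit, and can only ask whether a given clause belongs to it. This is the situation with the consequences of the other vocabularies. We need a certificate for $\varphi$, although $\varphi$ cannot be submitted to $F$.

Algorithm~\ref{alg:certify} keeps an integer weight $\mu(c)\geq0$ for each clause, in the manner of Winnow \cite{Lit88}. It submits an up-set made of the clauses with much weight below them. Put $\varepsilon=1/(8m^2)$, and say that an up-set $\gamma$ \emph{fits} $\mu$ if, for all clauses $c$,
\begin{equation}
\label{eq:fit}
c\in\gamma \;\Rightarrow\; \mu(\dn c)\geq\tfrac{\varepsilon}{2}\,\mu(\Omega)\,,\qquad
c\notin\gamma \;\Rightarrow\; \mu(\dn c)\leq2\varepsilon\,\mu(\Omega)\,.
\end{equation}

\begin{lemma}
\label{lem:fit}
If $\mu(\Omega)>0$, then some up-set with a circuit of size $O(m^4n^2)$ fits $\mu$.
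\end{lemma}

\begin{proof}
Draw $r$ clauses independently, with probabilities proportional to $\mu$. Let $\gamma$ consist of the clauses $c$ such that at least $\varepsilon r$ draws fall in $\dn c$. By the Chernoff bounds, a clause with $\mu(\dn c)<\frac\varepsilon2\mu(\Omega)$ enters $\gamma$ with probability at most $e^{-\varepsilon r/6}$. A clause with $\mu(\dn c)>2\varepsilon\mu(\Omega)$ is left out with probability at most $e^{-\varepsilon r/4}$. So for $r=\lceil\frac6\varepsilon\ln(|\Omega|/\eta)\rceil$, the up-set $\gamma$ fits $\mu$ with probability at least $1-\eta$. Take $\eta=1/2$, so that $r=O(m^2n)$. The circuit has one conjunction for the body of each draw and one threshold for each head. The thresholds take $O(r^2)$ monotone gates in total. \qed
\end{proof}

\begin{algorithm}[t]
\caption{$\mathsf{Certify}(F,\varphi)$, with parameter $m$}
\label{alg:certify}
\small
\KwIn{A test $F$, evaluated on circuits; an up-set $\varphi$, accessed by membership checks}
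\KwOut{A certificate for $\varphi$}
\lIf{$F(\emptyset)=1$}{\Return{the positive certificate $\emptyset$}}
let $U=\emptyset$, and $\mu(c)=1$ for all $c\in\Omega$\;
\While{$F(\Omega\setminus\dn U)=1$}{
  choose $\gamma$ that fits $\mu$ (Lemma~\ref{lem:fit})\;
  find a certificate $S$ for $\gamma$ (Lemma~\ref{lem:extract})\;
  \lIf{$S$ is negative}{double $\mu$ on $\dn S$}
  \lElseIf{$S\subseteq\varphi$}{\Return{$S$}}
  \lElse{choose $c\in S\setminus\varphi$, add $c$ to $U$, and set $\mu$ to $0$ on $\dn c$}
}
\Return{a negative certificate for $\Omega\setminus\dn U$ (Lemma~\ref{lem:extract})}\;
\end{algorithm}

\begin{lemma}
\label{lem:certify}
Let $F$ be $m$-certifiable. For every up-set $\varphi$, a certificate with at most $m$ clauses can be found by $O(m^3n)$ membership checks for $\varphi$ and $O(m^3n^2)$ evaluations of $F$ on circuits of size $O(m^5n^2)$. This takes space polynomial in $m$, and $m$ need not be known.
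\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:certify}. A positive certificate that it returns is contained in $\varphi$. A negative one is contained in $\dn U$, which is disjoint from the up-set $\varphi$ because $U$ is. So the output is a certificate for $\varphi$.

Consider the start of an iteration, after $a$ iterations that doubled weights and $b$ that erased weights. Since $F(\Omega\setminus\dn U)=1$, the set $\Omega\setminus\dn U$ has a positive certificate $P$ with $|P|\leq m$. It is nonempty because $F(\emptyset)=0$. No weight in $P$ has been erased, so $\mu(\Omega)>0$ and Lemma~\ref{lem:fit} applies.

Let $S$ be any of the $a$ negative certificates found so far. If $P$ were disjoint from $\dn S$, we would have $\up P\subseteq\Omega\setminus\dn S$, contrary to $F(\up P)=1$ and $F(\Omega\setminus\dn S)=0$. So each doubling has affected a clause of $P$, and some clause of $P$ has weight at least $2^{a/m}$.

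We now bound the total weight from above. In a doubling step, $S$ has at most $m$ clauses, all outside $\gamma$. By (\ref{eq:fit}), the total is multiplied by at most $1+2\varepsilon m\leq e^{1/(4m)}$. In an erasing step, $c\in\gamma$. By (\ref{eq:fit}), the total is multiplied by at most $1-\varepsilon/2\leq e^{-1/(16m^2)}$. Therefore
\[
2^{a/m}\;\leq\;\mu(\Omega)\;\leq\;|\Omega|\cdot e^{a/(4m)}\cdot e^{-b/(16m^2)}\,.
\]
As $(\ln2-\frac14)/m\geq1/(16m^2)$, this gives $a+b\leq16m^2\ln|\Omega|$. Hence there are $O(m^2n)$ iterations. Each makes at most $m$ membership checks and $O(mn)$ evaluations. The circuit sizes follow from Lemmas~\ref{lem:extract} and~\ref{lem:fit}; the set $\Omega\setminus\dn U$ has a circuit of size $O(n|U|+n)$, built like the one for $\Th(W)$.

The weights need not be stored, since each can be recomputed from $U$ and the past certificates. A fitting up-set is found in polynomial space by trying all sequences of $r$ clauses in the construction of Lemma~\ref{lem:fit}.

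If $m$ is unknown, try the values $m'=n+1,\,2(n+1),\,4(n+1),\dots$ for the parameter, and abandon a run after $1+16m'^2\ln|\Omega|$ iterations unless its loop ends. Any output is correct and, by Lemma~\ref{lem:extract}, has at most $m$ clauses. The first run with $m'\geq m$ is not abandoned, and the costs form a geometric sum. \qed
\end{proof}

We turn to the outer layer. It keeps a set $H$ of clauses known to follow from the union of the vocabularies. Define
\[
T_H=\tp_{\O_1}(H)\cap\dots\cap\tp_{\O_k}(H)\,,\qquad \varphi_H=\Th(T_H)\,.
\]
Let $\cl_H(Y)$ be the least member of $T_H$ that contains $Y$, or $\infty$ if no member contains $Y$. It is well defined by Lemma~\ref{lem:meet}.

The value $\cl_H(Y)$ can be computed with $O(kn^2)$ calls. While some $\O_i\cup H$ entails a clause $Y\to B$ with $B\notin Y$, add $B$ to $Y$, or return $\infty$ if $B=\bot$. Every member of $T_H$ that contains the initial set also contains the added names. The final set satisfies $\Th(\tp_{\O_i}(H))$ for all $i$, so it lies in $T_H$ by Lemma~\ref{lem:meet}. This also gives a membership check for $\varphi_H$, which contains $Y\to B$ iff $\cl_H(Y)=\infty$ or $B\in\cl_H(Y)$.

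Algorithm~\ref{alg:mediate} tries to assemble a set $W\subseteq T_H$ to which Lemma~\ref{lem:fusion} applies. When an oracle rejects a type of $W$, a certificate supplies either new clauses for $H$ or new types for $W$.

\begin{algorithm}[t]
\caption{$\mathsf{Mediate}(X\to B)$}
\label{alg:mediate}
\small
\KwIn{A clause $X\to B$, and oracles for $\O_1,\dots,\O_k$}
\KwOut{$\mathtt{true}$ iff $\O_1\cup\dots\cup\O_k\models X\to B$}
let $H=\emptyset$\;
\lIf{$(X\to B)\in\varphi_H$}{\Return{$\mathtt{true}$}}
let $W=\{\cl_H(X)\}$\;
\While{there are $i$ and $t\in W$ with $t\notin\tp_{\O_i}(\Th(W))$}{
  find a certificate $S$ for $\varphi_H$ under the test $F_{\O_i,t}$ (Lemma~\ref{lem:certify})\;
  \lIf{$S$ is positive}{replace $H$ by $H\cup S$ and go to line 2}
  \lElse{add to $W$ the type $\cl_H(Y)$ for each body $Y$ of a clause in $S$}
}
\Return{$\mathtt{false}$}\;
\end{algorithm}

\begin{theorem}
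\label{thm:main}
Let $\O_1,\dots,\O_k$ be Horn-\SRIQ vocabularies that share only symbols from a set $\Sigma$ of $n$ concept names. Algorithm~\ref{alg:mediate} decides whether their union entails a given clause over $\Sigma$. If their widths sum to at most $s$, it makes $O(k(s+1)^5n^8)$ calls, with shifts of size $O((s+1)^5n^7)$ that may contain fresh names. It works in space polynomial in $k$, $n$ and $s$, and need not be given $s$.
\end{theorem}

\begin{proof}
We first prove that the answers are correct. If the union entails $H$, then all types in its models lie in $T_H$, so it entails $\varphi_H$. Only clauses of $\varphi_H$ are added to $H$. By induction, the union always entails $\varphi_H$, and the answer $\mathtt{true}$ is correct.

If a clause with body $Y$ is outside $\varphi_H$, then $\cl_H(Y)$ is a member of $T_H$ that violates it. This applies to $X\to B$ in line~3 and to each clause of a negative certificate in line~7. Hence, throughout the loop, $W\subseteq T_H$ and $W$ contains a type that violates $X\to B$. By Lemma~\ref{lem:fusion}, the answer $\mathtt{false}$ is correct.

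Next we show that every iteration produces a jump for $\O_i$. There are two cases.

Suppose that $S$ is positive. Since $t\in T_H$, the type $t$ lies in $\tp_{\O_i}(H)$ and satisfies $H\cup S$. Since $F_{\O_i,t}(\up S)=1$, it does not lie in $\tp_{\O_i}(H\cup S)$. So $H\subseteq H\cup S$ is a jump.

Suppose that $S$ is negative, and let $W'$ be the new value of $W$. Every clause of $S$, and hence every clause of $\dn S$, is violated by a member of $W'$. Thus $\Th(W')\subseteq\Omega\setminus\dn S$, and
\[
t\in\tp_{\O_i}(\Omega\setminus\dn S)\subseteq\tp_{\O_i}(\Th(W'))\,.
\]
The type $t$ satisfies $\Th(W)$ because $t\in W$, and $t\notin\tp_{\O_i}(\Th(W))$ by the loop condition. So $\Th(W')\subseteq\Th(W)$ is a jump.

Let $m=(s+1)(n+1)$. The values of $H$ form a chain. By Lemma~\ref{lem:width}(1), applied to each vocabulary, $H$ changes at most $s(n+1)<m$ times. Between two changes, the sets $\Th(W)$ also form a chain, so $W$ is extended fewer than $m$ times. Hence the loop condition is checked at most $m^2$ times. By Lemma~\ref{lem:width}(2), all tests are $m$-certifiable, and therefore $|H|,|W|\leq m^2$.

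A check of the loop condition takes at most $km^2$ calls. By Lemma~\ref{lem:certify}, line~5 takes $O(m^3n^2)$ calls for the evaluations and $O(m^3n\cdot kn^2)$ calls for the membership checks. This dominates the cost of the other lines, so the total is $O(km^5n^3)$. The largest shifts are those of Lemma~\ref{lem:certify}, which also gives the space bound. \qed
\end{proof}

\noindent
By Proposition~\ref{prop:width}, the bounds are polynomial in $k$, $n$ and the size of the vocabularies for any mixture of \EL, DL-Lite and role-free vocabularies. The total time spent by their engines is then polynomial too.

\begin{remark}
\label{rem:time}
Apart from the choice of a fitting up-set, all steps of the mediator take polynomial time. That choice requires samples from $\mu$, that is, uniformly random pairs $(c,j)$ with $1\leq j\leq\mu(c)$. These pairs are the witnesses of a polynomial-time relation. Bellare, Goldreich and Petrank \cite{BGP00} proved that such witnesses can be generated uniformly, with constant success probability, in probabilistic polynomial time with an NP oracle. Given $\delta>0$, allow the $l$-th choice to fail with probability $\delta/(2l^2)$, by repeating the generator and adjusting $\eta$ in Lemma~\ref{lem:fit}. With probability at least $1-\delta$, the resulting algorithm halts in time polynomial in $k$, $n$, $s$ and $\log(1/\delta)$. It never returns a wrong answer, because correctness does not depend on (\ref{eq:fit}).
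\end{remark}

It remains to return to policies. A \PL knowledge base $\K$ consists of functionality and range axioms, together with a set $\K_0$ of inclusions and disjointness axioms between two concept names. A \PL subsumption $q$ compares two unions of concepts built from concept names, $\bot$, integer intervals, $\sqcap$ and $\exists$. Let $\O$ be in Horn-\SRIQ and share only concept names with $\K$ and $q$. By \cite[Theorem~2]{BIPS20}, the algorithm $\mathsf{PLR}^\O$ decides whether $\K\cup\O\models q$. It accesses $\O$ only by asking whether $\O\cup\K_0$ entails certain clauses over the concept names of $\K$ and $q$.

\begin{corollary}
\label{cor:pl}
Let $\O_1,\dots,\O_k$ and $s$ be as in Theorem~\ref{thm:main}. Suppose that the vocabularies share only concept names with $\K$ and $q$, and that all concept names of $\K$ and $q$ are public. Then $\K\cup\O_1\cup\dots\cup\O_k\models q$ can be decided by calls whose number and size are polynomial in $k$, $n$, $s$ and the size of $\K$ and $q$.
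\end{corollary}

\begin{proof}
The union $\O$ of the vocabularies is in Horn-\SRIQ, since their roles are disjoint. Run $\mathsf{PLR}^\O$, and answer each distinct clause once by Theorem~\ref{thm:main}, with $\K_0$ as a further vocabulary of width zero. The body of each such clause is the set of concept names of a conjunction that arises while the left-hand side of $q$ is normalized. Normalization takes polynomially many steps, and interval splitting only copies these sets. So there are polynomially many distinct clauses. \qed
\end{proof}

\section{Lower Bounds and Optimality}
\label{sec:lower}

We first show that fresh names cannot be avoided. Fix a public name $A$. For a set $\M$ of types that do not contain $A$, let $\gen(\M)$ be the \EL vocabulary that has, for each $w\in\M$, a private name $D_w$ and the axioms
\[
A\sqsubseteq\exists R.D_w\,,\qquad D_w\sqsubseteq B\ \ (B\in w)\,,\qquad D_w\sqcap B\sqsubseteq\bot\ \ (B\in\Sigma\setminus w)\,.
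\]
An instance of $D_w$ has exactly the type $w$, and one such successor for each $w$ suffices. Therefore
\begin{equation}
\label{eq:gen}
t\in\tp_{\gen(\M)}(H)\mbox{\quad iff\quad $t$ satisfies $H$, and $A\notin t$ or all of $\M$ satisfies $H$.}
\end{equation}

\begin{theorem}
\label{thm:flat}
For all large $n$ there is a family of pairs of \EL vocabularies, of size polynomial in $n$ and with $n$ public names, such that:
\begin{enumerate}
\item every mediator that is correct on the family and uses only flat shifts sends $2^{n-o(n)}$ distinct axioms in some run;
\item no mediator is correct on the family if it shifts only inclusions and disjointness axioms between two concept names, even if these may be fresh.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma=V\cup\{A,G\}$ with $|V|=n-2$. Put $h=\lceil\frac12\log_2n\rceil$ and $\ell=\lfloor|V|/(2h)\rfloor$, and choose disjoint blocks $V_1,\dots,V_\ell\subseteq V$ of size $2h$. The role-free vocabulary $\O_2$ has private names $E_1,\dots,E_\ell$ and the axioms
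\[
\textstyle\bigsqcap Y\sqsubseteq E_j\ \ (Y\subseteq V_j,\ |Y|=h)\,,\qquad E_1\sqcap\dots\sqcap E_\ell\sqsubseteq G\,.
\]
Let $\M$ consist of the types
\[
V\cup\{G\}\,,\qquad (V\cup\{G\})\setminus\{B\}\,,\qquad (V\setminus V_j)\cup Y\,,
\]
for $B\in V$, $j\leq\ell$, and $Y\subseteq V_j$ with $|Y|=h-1$. As $2^{2h}\leq4n$, both $\O_2$ and $\M$ have polynomial size. Let $\X$ be the set of types made of exactly $h$ names from each block. Then
\[
|\X|=\binom{2h}{h}^{\ell}\geq\Big(\frac{2^{2h}}{2h+1}\Big)^{\ell}=2^{n-o(n)}\,.
\]
The family consists of $(\gen(\M),\O_2)$ and the pairs $(\gen(\M\cup\{x\}),\O_2)$ for $x\in\X$. The input clause is $\{A\}\to\bot$. The first pair does not entail it, because $\O_2$ adds no public name to $\{A\}$ or to a type in $\M$. Every other pair does, because $\O_2$ adds $G$ to $x$.

We claim that $x\to G$ is the only clause that $x$ violates and all of $\M$ satisfies. Let $X\to B$ be such a clause, so $X\subseteq x$ and $B\notin x$. If $B\in\{A,\bot\}$, then $V\cup\{G\}$ violates it. If $B\in V$, then $(V\cup\{G\})\setminus\{B\}$ violates it. Hence $B=G$. If $X\neq x$, then $X$ has fewer than $h$ names in some block, and a type of the third kind violates the clause. This proves the claim.

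By (\ref{eq:gen}), a flat shift can distinguish $\gen(\M)$ from $\gen(\M\cup\{x\})$ only if $x$ violates it and all of $\M$ satisfies it. By the claim, it then contains $x\to G$. If the run on the first pair never shifts this axiom, then the run on the pair for $x$ is identical, and one of the two answers is wrong. So that run shifts all $|\X|$ axioms, which proves part~1.

For part~2, let $\Pi$ be a shift of the restricted form. Under $\Pi$, a name derived from $x$ is derived from one member of $x$, and a contradiction is derived from at most two. So if $x$ violates $H_\Pi$, it violates a clause of $H_\Pi$ with at most two names in the body. For large $n$ we have $|x|>2$, and by the claim some type in $\M$ violates this clause too. By Lemma~\ref{lem:shift} and (\ref{eq:gen}), all pairs in the family give the same answers. \qed
\end{proof}

\noindent
Thus, among mediators with flat shifts, the naive one sends an optimal number of distinct axioms up to a factor $2^{o(n)}$. On the same family, Algorithm~\ref{alg:mediate} sends polynomially many symbols.

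Next we show that the number of calls has to grow with the width.

\begin{theorem}
\label{thm:needle}
Let $n\geq3$ and $\beta=\binom{n-1}{\lfloor(n-1)/2\rfloor}$. Even with shifts of unrestricted size that contain fresh names, a correct mediator needs in the worst case:
\begin{enumerate}
\item at least $s$ calls on pairs of \EL vocabularies of total width at most $s$, for each $s\leq\beta$;
\item at least $\beta=\Theta(2^n/\sqrt n)$ calls on pairs of Horn-\SRIQ vocabularies of size $O(n^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma=V\cup\{A\}$ with $|V|=n-1$, and put $h=\lfloor(n-1)/2\rfloor$. Let $\O_2$ be a role-free vocabulary that forbids exactly the types with more than $h$ names from $V$. A threshold circuit, encoded as in Lemma~\ref{lem:shift}, gives one of size $O(n^2)$. For $x\subseteq V$ with $|x|=h$, let $\O_2^x=\O_2\cup\{x\to\bot\}$.

For part~1, let $\X$ be any set of $s$ such types $x$, and let $\O_1=\gen(\X)$. For part~2, let $\X$ contain all $\beta$ of them. Here $\O_1$ has private names $E_{j,B}$ for $1\leq j\leq h$ and $B\in V$, and all axioms of the forms
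\[
A\sqsubseteq\exists R.E_{1,B}\,,\quad E_{j,B}\sqsubseteq\exists R.E_{j+1,B'}\ \ (j<h)\,,\quad E_{j,B}\sqsubseteq B\,,\quad B\sqsubseteq\forall R.B\,.
\]
In both cases, $\O_1$ has a tree model with an instance of $A$ in which every element has at most $h$ names from $V$. Also, in both cases, every model with an instance of $A$ has an instance of $\bigsqcap x$ for each $x\in\X$. So $\{A\}\to\bot$ follows from each $\O_1\cup\O_2^x$ with $x\in\X$, but not from $\O_1\cup\O_2$.

Consider the run on $(\O_1,\O_2)$. A positive answer of $\O_2$ remains positive for every $\O_2^x$. A negative answer has a countermodel with a single element, since $\O_2$ and the shift are role-free. If that element has type $t$, the answer remains negative for all $\O_2^x$ with $x\neq t\cap V$. With fewer than $|\X|$ calls, the run is therefore identical to the run on some $(\O_1,\O_2^x)$ with $x\in\X$, a contradiction. \qed
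\end{proof}

This lower bound holds even if the mediator can read $\O_1$. When the second vocabulary is role-free, the same is true in general: hiding the first vocabulary never costs more than a polynomial, whatever its width.

\begin{theorem}
\label{thm:opt}
There is a mediator with the following property. Let $\O$ be a Horn-\SRIQ vocabulary and $c$ a clause. Suppose that some mediator tailored to $\O$ and $c$ decides $\O\cup\O'\models c$ with at most $d\geq1$ calls, for every role-free $\O'$ that shares only public names with $\O$. Then the fixed mediator does so with $O(d^3n^8)$ calls, each of size polynomial in $d$ and $n$.
\end{theorem}

\begin{proof}
Define the test $F$ by $F(\gamma)=1$ iff $\O\cup\gamma\models c$. Let $\varphi$ be the up-set of the clauses entailed by $\O'$. A role-free vocabulary can be treated as a shift, so Lemma~\ref{lem:shift} shows that $\O\cup\O'\models c$ iff $F(\varphi)=1$. The fixed mediator computes $F(\varphi)$ by Lemma~\ref{lem:certify}. Each evaluation and each membership check takes one call. It remains to prove that $F$ is $d(n+1)^2$-certifiable.

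Let $\gamma$ be an up-set, and run the tailored mediator with $\O'=\gamma$. A call to $\O'$ with shift $\Pi$ and query $\bigsqcap X\sqsubseteq\bigsqcup Y$ can be answered by forward chaining. Inspect the $n+1$ clauses whose body is the current set $X$, add the heads of those that lie in $\gamma\cup H_\Pi$, and repeat until $\bot$ is derived or nothing changes. This is complete because $\gamma$ and $H_\Pi$ are up-sets. The answer is positive iff $\bot$ is derived or the final set meets $Y$. At most $(n+1)^2$ clauses are inspected.

Let $S$ be the set of all clauses inspected during the run, and put $P=S\cap\gamma$ and $N=S\setminus\gamma$. The up-sets $\up P$ and $\Omega\setminus\dn N$ agree with $\gamma$ on $S$. Used as $\O'$, each of them produces the same run. Since the tailored mediator is correct, $F(\up P)=F(\gamma)=F(\Omega\setminus\dn N)$. So $P$ or $N$ is a certificate for $\gamma$ with at most $d(n+1)^2$ clauses. \qed
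\end{proof}

\section{Related Work}
\label{sec:related}

IBQ is due to Cuenca Grau, Motik and Kazakov \cite{CMK09,CM12}. They consider one hidden ontology and a visible one that reuses its symbols in a modular way, and they prove both upper and lower bounds in that setting. Axiom shifting and the application to \PL come from \cite{BIPS20}. The companion paper \cite{BIPSS20} also studies non-convex oracles and the compilation of an oracle into \PL. In the problem studied here, all vocabularies are hidden and each may change the meaning of the others' terms. Systems such as MORe \cite{ACH12} also combine several reasoners, but read the axioms in order to distribute them.

A union of TBoxes with disjoint roles is a special case of a fusion \cite{KW91,BLSW02}, and Lemma~\ref{lem:fusion} uses the standard construction. The transfer theorems for fusions cover much more expressive logics, by procedures that handle exponentially many types. The method of Nelson and Oppen \cite{NO79} is efficient for convex theories because only equalities between variables have to be exchanged. Theorem~\ref{thm:flat} shows that exchanging clauses does not give an analogue for shared concept names.

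Kautz and Selman \cite{KS92} observed that new concepts can shorten Horn approximations exponentially. The circuit for $\Th(W)$ is the usual deduction test for characteristic models, and the family in Theorem~\ref{thm:flat} builds on the known gap between characteristic models and clauses \cite{KKS95}. These results concern the size of a given theory. In Theorem~\ref{thm:main}, the mediator has to find useful definitions without access to the axioms.

For ordinary Boolean functions, small certificates on both sides yield shallow decision trees, because opposite certificates share a variable \cite{BI87}. For monotone functions, certificates can be found with few queries \cite{BKLT22,GM22}; Lemma~\ref{lem:extract} is a counterpart in which the queries have small circuits. The argument of \cite{BI87} does not directly give Lemma~\ref{lem:certify}, since here opposite certificates need only contain \emph{comparable} clauses. In its place we use the doubling and erasing rules of Littlestone's Winnow \cite{Lit88}. Sampling from such weights goes back to Clarkson \cite{Cla95}, and the use of an NP oracle to sample a small hypothesis to Bshouty et al.\ \cite{BCGKT96}.

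\section{Conclusions}
\label{sec:conclusions}

Several Horn-\SRIQ terminologies that share only concept names can be imported through separate oracles, and the cost depends on what may be shifted. Inclusions and disjointness axioms between two names are insufficient. Horn clauses over the public names suffice, but exponentially many may be needed. With fresh names, polynomially many calls of polynomial size suffice for \EL and DL-Lite.

The main open problem is whether the mediator for these logics can run in polynomial time. By Remark~\ref{rem:time}, the only obstacle in our algorithm is the choice of an up-set that fits the weights. The exponents in Theorem~\ref{thm:main} are also far from the linear lower bound of Theorem~\ref{thm:needle}, and the algorithm has not been implemented. Finally, our results do not cover assertions, nominals or shared roles.

\end{document}
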